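# The Sample Complexity of Stable Clustering: Lower Bounds and a Tight Analysis of Average Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Blum and Vempala showed that if a symmetric similarity function is strongly stable with margin $\gamma$, then average linkage on a random sample yields an accurate hierarchy for the whole population. Their analysis uses $\tilde O(\gamma^{-12})$ points per cluster. We determine how far this can be improved.

Consider $k\ge4$ clusters, constant confidence, and error $\epsilon$ and margin $\gamma$ below absolute constants. We prove that every algorithm needs $\Omega(k/(\epsilon\gamma^2))$ samples, even for positive semidefinite similarities. We also prove that the sample complexity of their algorithm is $\Theta(k\log(k/\gamma)/(\epsilon\gamma^2))$.

We then treat weak ("stable marriage") stability, for which their paper has no inductive result. Suppose it holds with margin $\gamma$ for fractional subsets, and every cluster has mass at least $p$. Then average linkage, with a different rule for placing new points, succeeds from $\tilde O(1/(p\gamma^2))$ samples. This is optimal up to logarithmic factors.

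**Keywords:** Clustering, Similarity Functions, Sample Complexity, Lower Bounds, Average Linkage, Inductive Setting.

## 1 Introduction

A common way to cluster a large data set is to build a hierarchy on a small sample and attach the other points afterwards. Balcan, Blum and Vempala [2008], whose full version we call BBV, justified this without a generative model. Their assumption is *strong stability*: each part of a target cluster prefers the rest of that cluster to any outside point, by a margin $\gamma$ in average similarity.

Their central step (BBV, Theorem 7.3) shows that a sample of $\tilde O(\gamma^{-12})$ points from a stable cluster is itself stable. They give no matching lower bound. In this work we ask how many samples the problem needs, how many their algorithm needs, and whether weak stability costs more.

### 1.1 Perspective

Stability is a statement about all cuts of a cluster, so it is related to estimating a maximum cut from a sample. For that problem, $O(\eta^{-2})$ vertices are now known to give additive error $\eta$. Stability, however, concerns cut *densities*. If one side holds a fraction $\alpha$ of the cluster, the additive error must be about $\gamma\alpha$, and $\alpha$ can be as small as $\gamma$. Used as a black box, the optimal additive bound therefore leads to $\gamma^{-4}$.

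We reach $\gamma^{-2}$ by using stability at two scales. Stability of single points makes a certain function nonnegative. This lets us replace any subset of the sample by a part of the population with no increase in the integral of that function. Stability of larger sets then applies to the replacement.

### 1.2 Our Results

All similarity functions are symmetric. The lower bounds assume that $\epsilon$ and $\gamma$ are below absolute constants.

- For $k\ge3$, every algorithm needs $\Omega(k/(\epsilon\gamma^2))$ samples under $\gamma$-strong stability (Theorem 3.1).
- For $k\ge4$, the algorithm of BBV needs $\Omega(k\log(k/\gamma)/(\epsilon\gamma^2))$ samples (Theorem 3.2). At constant confidence this many suffice (Theorem 4.1).
- The bound $\tilde O(\gamma^{-12})$ for preserving stability improves to $O(\gamma^{-2}\log(1/\gamma))$, and the logarithm is necessary (Theorem 4.2 and the note after it).
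- Under $\gamma$-weak stability of fractional subsets, with cluster masses at least $p$, a sample of size $\tilde O(1/(p\gamma^2))$ suffices (Theorem 5.1). The first lower bound matches this up to logarithms.

### 1.3 Related Work

**Clustering from a sample:** Sampling guarantees are known under neighborhood conditions [Balcan *et al.*, 2014], under perturbation resilience [Balcan and Liang, 2016], and for single linkage [Chatziafratis *et al.*, 2024]. These concern other assumptions or algorithms. We know of no improvement to BBV's bound for strong stability. A closely related notion of stable cluster appears in [Bryant and Berry, 2001].

**Sampling cuts:** BBV's proof builds on [Frieze and Kannan, 1999] and [Alon *et al.*, 2003]. The latter studies sampled linear programs through duality. Rudelson and Vershynin [2007] analyze sampled cut norms by symmetrization and contraction. We use both ideas. The additive $O(\eta^{-2})$ bound is due to Bender and Krauthgamer [2026], Bei and Wu [2026], and He [2026], and we claim no novelty for additive rates. What we add are the one-sided constraint in Lemma 4.3 and the relative guarantees of Lemma 5.2. Seth [2025] obtains size-sensitive bounds for sparse subgraphs by a different method.

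**Other tools:** Theorem 3.1 uses the hypercube method of Assouad [1983]. Lemma 5.3 combines Maurey's sampling argument [Pisier, 1981] with chaining [Dudley, 1967].

## 2 Definitions and Preliminaries

An instance consists of a finite set $X$, a distribution $\mu$ of full support, a symmetric function $\mathcal K:X\times X\to[-1,1]$, and a target partition into at most $k$ clusters. No bound depends on $|X|$. An algorithm receives $n$ independent draws from $\mu$, may evaluate $\mathcal K$, and outputs a hierarchy on $X$. Repeated draws count as separate sample points.

A *pruning* is a partition of $X$ into nodes of the hierarchy. Its error is the mass misplaced by the best one-to-one matching of parts to clusters, where unmatched parts are wholly misplaced. The error of a hierarchy is that of its best pruning. We take $\epsilon,\gamma,\delta\in(0,1/2)$. The letter $c$ denotes a sufficiently large absolute constant, not always the same one.

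**Notation.** For measures $\beta,\beta'$ write
$$\langle h,\beta\rangle=\int h\,d\beta,\qquad |\beta|=\langle1,\beta\rangle,\qquad \mathcal K[\beta,\beta']=\iint\mathcal K\,d\beta\,d\beta'.$$
Round brackets denote averages, so $h(\beta)=\langle h,\beta\rangle/|\beta|$ and $\mathcal K(\beta,\beta')=\mathcal K[\beta,\beta']/(|\beta||\beta'|)$. We use the same notation for points and sets.

Fix a cluster $C$. Let $\nu$ be $\mu$ conditioned on $C$, and let $d(x)=\mathcal K(x,\nu)$ for $x\in C$. A *piece*, or fractional subset, is a measure $0\le\beta\le\nu$. It is *proper* if $\beta\ne0,\nu$. Put $\operatorname{cut}(\beta)=\mathcal K(\beta,\nu-\beta)$. Then
$$\operatorname{cut}(\beta)=\frac{d(\beta)-\mathcal K[\beta,\beta]/|\beta|}{1-|\beta|},\qquad |\operatorname{cut}(\beta)-d(\beta)|\le2|\beta|.\tag{1}$$

For a sample $x_1,\dots,x_m$ from $\nu$, let $\hat\nu$ be its empirical distribution and $\hat d(x)=\mathcal K(x,\hat\nu)$. For a nonempty proper subset $A$ of the sample, put $\nu_A=\frac1m\sum_{i\in A}\delta_{x_i}$ and $\alpha=|A|/m$. Let $\operatorname{cut}(A)$ be the average similarity of $A$ to the rest of the sample. Then (1) holds with $\nu_A,\hat d$ in place of $\beta,d$.

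**Property 1** *An instance is **$\gamma$-strongly stable** if $\operatorname{cut}(\beta)\ge\mathcal K(\beta,z)+\gamma$ for every proper piece $\beta$ of a cluster $C$ and every $z\notin C$.*

**Property 2** *An instance is **$\gamma$-weakly stable** if, for all proper pieces $\beta,\beta'$ of distinct clusters $C,C'$,*
$$\max\{\operatorname{cut}(\beta),\operatorname{cut}(\beta')\}\ge\mathcal K(\beta,\beta')+\gamma\quad\text{and}\quad\operatorname{cut}(\beta)\ge\mathcal K(\beta,C')+\gamma.$$

Property 1 implies Property 2. Pieces model a population in which each point has many copies. Property 2 is BBV's Property 8 for such a population, with a margin added.

For Property 1 it suffices to check ordinary subsets, as in BBV's Property 11, provided $|C|\ge2$ and we set $\mathcal K(x,x)=1$. Indeed, singletons give $1-\mathcal K(x,z)-\gamma\ge0$. Hence
$$\sum_{x,y\in C}\beta_x(\nu_y-\beta_y)\big(\mathcal K(x,y)-\mathcal K(x,z)-\gamma\big)$$
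is concave in each $\beta_x$, and is minimized at an ordinary subset.

**Algorithm 1** Inductive Average Linkage (BBV, Algorithm 6)

- Starting from the sample singletons, repeatedly merge the two current sets of largest average similarity. Break ties by a fixed order on pairs of index sets.
- Send each $x\in X$ to a most similar sample point $q(x)$. A node $A$ represents $\{x:q(x)\in A\}$.

Write $S_i$ for the sample points in cluster $C_i$. We use the following observation of BBV. If $A\subsetneq S_i$ is merged with $A'$ while $S_i\setminus A$ is a union of current sets, then
$$\mathcal K(A,A')\ge\operatorname{cut}(A).\tag{2}$$

Besides standard concentration inequalities and the minimax theorem, we need two facts about independent uniform signs $\sigma_i$. The contraction inequality [Ledoux and Talagrand, 1991] gives $\mathbf E\sup_{t\in T}\sum_i\sigma_i(t_i)_+\le\mathbf E\sup_{t\in T}\sum_i\sigma_it_i$ for bounded $T\subset\mathbb R^m$. The binomial lower tail estimate gives
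$$\Pr\Big[\tfrac1s\textstyle\sum_{i\le s}\sigma_i>t\Big]\ge e^{-c(1+st^2)}\qquad(0\le t\le1/5).\tag{3}$$

### 2.1 Structure of this paper

Section 3 proves the lower bounds. Sections 4 and 5 prove the upper bounds for strong and weak stability.

## 3 Lower Bounds

In each construction $\mathcal K(x,x)=1$, and a background point, forming its own cluster, carries all unassigned mass. Similarities between clusters are at most $1/2$, so single-point clusters are stable.

### 3.1 Arbitrary algorithms

**Theorem 3.1** *Let $k\ge3$, $\epsilon,\gamma\le1/100$ and $n\le k/(40000\,\epsilon\gamma^2)$. Every algorithm has error above $\epsilon$, with probability at least $1/7$, on some $\gamma$-strongly stable instance with positive semidefinite $\mathcal K$.*

*Proof:* Take $r=\lfloor(k-1)/2\rfloor\ge k/4$ gadgets, each of mass $w=50\epsilon/r$. A gadget has four points $a,b,u,v$, with
$$\mathcal K(a,b)=\tfrac12,\qquad\mathcal K(a,u)=\mathcal K(b,v)=\tfrac5{16},\qquad\mathcal K(a,v)=\mathcal K(b,u)=\tfrac3{16}.$$
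All other off-diagonal similarities are $0$. The matrix is diagonally dominant, hence positive semidefinite.

Each gadget has a hidden sign $s$. The masses of $a,b,u,v$ are $w/4$ times $1+8s\gamma$, $1-8s\gamma$, $1$ and $1$. The clusters are $\{a,b,u\},\{v\}$ if $s=1$, and $\{a,b,v\},\{u\}$ otherwise.

By symmetry it suffices to check stability for $s=1$. The most attractive outsider is $v$, and there are three splits.

| Split | Cut | Larger attraction of a side to $v$ |
|---|---|---|
| $\{a,b\},\{u\}$ | $1/4+\gamma/2$ | $1/4-\gamma/2$ |
| $\{b\},\{a,u\}$ | at least $11/32$ | $5/16$ |
| $\{a\},\{b,u\}$ | at least $5/16$ | $3/16$ |

Call a gadget *solved* if some node meets it in exactly its target triple. In an unsolved gadget every pruning misplaces a point, and each point has mass above $w/5$. The two possible triples cross, so no hierarchy solves a gadget for both signs.

Choose the signs uniformly. Flipping one changes the law of the sample by a relative entropy of
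$$4nw\gamma\ln\frac{1+8\gamma}{1-8\gamma}\le96nw\gamma^2\le\frac12.$$
By Pinsker's inequality the total variation distance is at most $1/2$. So each gadget is unsolved with probability at least $1/4$. With probability at least $1/7$, more than $r/8$ gadgets are unsolved, and the error exceeds $rw/40>\epsilon$. The same bound holds for some fixed choice of signs. ■

### 3.2 Average linkage

Average linkage pays an additional logarithm, for two separate reasons. A few points that hold a cluster together may be drawn away by sampling noise. Also, one of many rival clusters may look attractive by chance.

**Theorem 3.2** *There are constants $c_0,\gamma_0>0$ such that the following holds for $k\ge4$, $\epsilon\le1/100$ and $\gamma\le\gamma_0$. If $n\le c_0k\ln(k/\gamma)/(\epsilon\gamma^2)$, then Algorithm 1 has error above $\epsilon$, with probability at least $1/7$, on some $\gamma$-strongly stable instance.*

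*Proof:* Take $\gamma_0\le1/100$. Put $M=n\epsilon\gamma^2/k$ and $Q=\max\{k,1/\gamma\}$. By Theorem 3.1 we may assume
$$1/40000\le M\le2c_0\ln Q.$$
Choosing $c_0$ small therefore makes $Q$ as large as we wish. Unspecified similarities below are $-1$.

**Case 1: $Q=1/\gamma$.** Take $r=\lfloor(k-1)/3\rfloor$ gadgets and let $w=3\epsilon/r$, so that $m:=nw=\Theta(M/\gamma^2)$. A gadget has five parts:

- a core $H=\{\pm1\}^R$ of mass $8w$, spread uniformly;
- a set $P=\{1,\dots,R\}$ of mass $w$, spread uniformly;
- three points $u,v,v'$, each of mass $w$.

Here $R=100n^2$. The clusters are $H\cup P\cup\{u\}$, $\{v\}$ and $\{v'\}$. Put $L=1/2-4\gamma$. For $h,h'\in H$ and distinct $j,j'\in P$, set
$$\mathcal K(h,h')=1,\qquad\mathcal K(h,j)=\tfrac12+\tfrac{h_j}4,\qquad\mathcal K(j,j')=\mathcal K(j,u)=L,$$
$$\mathcal K(h,u)=0,\qquad\mathcal K(j,v)=L+2\gamma,\qquad\mathcal K(h,v')=\mathcal K(j,v')=L/9-\gamma.$$

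*Stability.* Measure mass in units of $w$. Let a proper subset $A$ of the large cluster take masses $x,y,z$ from $H,P,u$, where $z\in\{0,1\}$. All cuts are nonnegative, so only $v$ and $v'$ need attention.

Consider $v$. If $x+z\ge y$, then $\mathcal K(A,v)\le-1/4$. Otherwise $z=0$ and $x<y\le1$. The complement of $A$ then has mass at least $8$, and each $j\in A\cap P$ has average similarity to it at least $1/2-(x/4+8\gamma)/8$. Hence
$$(x+y)\big(\operatorname{cut}(A)-\mathcal K(A,v)-\gamma\big)\ge x(1-\gamma)-xy/32\ge0.$$

Consider $v'$. If $z=1$, then $\mathcal K(A,v')\le-1/20$. If $z=0$, put $a=x+y$ and integrate $\mathcal K-L/9$ across the cut. Pairs inside $H\cup P$ contribute at least $(1/4-1/18)a(9-a)$. Pairs involving $u$ contribute $L(y-a/9)$, which is at least $-a(9-a)/18$ because $y\ge\max\{0,a-8\}$. So $\operatorname{cut}(A)\ge L/9$, as required.

*The sample.* Call a sampled $j\in P$ *low* if its average similarity to the sampled core is at most $L$. Condition on the number of draws in each part and on the draws from $P$. Distinct elements $j$ are then low independently. If the core has at most $9m$ draws, (3) and the choice of $c_0$ show that each is low with probability at least $\rho:=\gamma^{1/4}$.

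Since $m=\Omega(\gamma^{-2})$, with probability at least $9/10$ a gadget is *typical*, meaning that:

- each of its five counts is within a factor $1\pm\rho/16$ of its mean;
- no element of $P$ is drawn twice;
- at least a $\rho/2$ fraction of its draws from $P$ are low.

*The run.* Fix a typical gadget. The merges at similarity $1$ assemble the sampled core, and the copies of each of $u,v,v'$. Let $G$ and $G'$ denote the current sets containing the core and $v$.

While a singleton $j\in P$ remains, $\mathcal K(j,G')>L$. The core forms at least $0.8$ of $G$, and copies of $v$ form at least $0.4$ of $G'$. It follows that every pair other than a singleton with $G$ or $G'$ has similarity at most $L$. So each singleton joins $G$ or $G'$. A low singleton has $\mathcal K(j,G)\le L$, and joins $G'$.

When the singletons are gone, $\theta:=8|G\cap P|/|G\cap H|\le1-\rho/4$. Therefore
$$\mathcal K(G,u)=\frac{L\theta}{8+\theta}\le\frac L9-\frac\rho{100}<\frac L9-\gamma=\mathcal K(G,v').$$
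All pairs among $G',u,v'$ have negative similarity. So the next merge in the gadget joins $G$ to $G'$ or to $v'$.

Every core point is sent to a core leaf. Thus any node containing both $u$ and a core point also contains $v$ or $v'$, and every pruning misplaces mass at least $w$ in this gadget. With probability at least $4/5$, at least half the gadgets are typical. The error is then at least $rw/2>\epsilon$.

**Case 2: $Q=k$.** Put $m=c_1\gamma^{-2}\ln k$ for a small constant $c_1$, and let $w=m/n$ and $r=\lceil3\epsilon/w\rceil$. For $c_0$ small relative to $c_1$, we have $\sqrt k\le r\le(k-1)/2$ and $3rw\le18\epsilon$.

For $i\le r$, take a uniform core $H_i=\{\pm1\}^r$ and points $u_i,v_i$. Each of these three parts has mass $w$. The clusters are $H_i\cup\{u_i\}$ and $\{v_i\}$. For $h,h'\in H_i$ and every $j\le r$, set
$$\mathcal K(h,h')=1,\qquad\mathcal K(h,u_i)=\gamma,\qquad\mathcal K(h,v_j)=h_j/8.$$

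*Stability.* A proper subset containing $u_i$ has cut at least $\gamma$, and negative attraction to all outsiders. A subset consisting of a fraction $a$ of $H_i$ has cut
$$\frac{1-a+\gamma}{2-a}\ge\gamma+\frac{1-a}4.$$
Its attraction to $v_j$ is at most $\frac18\min\{1,(1-a)/a\}\le(1-a)/4$.

*The run.* For $\gamma_0$ small, all $3r$ counts lie in $[m/2,3m/2]$ with probability $1-O(1/k)$. Condition on such counts. Join $i$ to $j$ in a bipartite graph if the sampled $H_i$ has similarity above $\gamma$ to $v_j$. The edges are independent. By (3) and the choice of $c_1$, each has probability at least $k^{-1/4}$.

The parts are again assembled first. Once a core merges with some $v_j$, the union has negative similarity to every other current set. So the subsequent merges at similarity above $\gamma$ form a maximal matching of the graph.

A maximal matching of size below $r/2$ leaves more than $r/2$ vertices on each side with no edge between them. This has probability at most $4^r\exp(-k^{-1/4}r^2/4)=o(1)$. As in Case 1, each matched pair $(i,j)$ forces misplaced mass $w$ within $H_i\cup\{u_i,v_j\}$. These sets are disjoint, so the error is at least $rw/2>\epsilon$. ■

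## 4 Strong Stability

We now match Theorem 3.2 in all three parameters.

**Theorem 4.1** *On a $\gamma$-strongly stable instance, Algorithm 1 with $n\ge\frac{ck}{\epsilon\gamma^2}\ln\frac k{\gamma\delta}$ has error at most $\epsilon$ with probability at least $1-\delta$.*

*Proof:* Let $m_0$ be a large constant times $\gamma^{-2}\ln(k/(\gamma\delta))$, with $n\ge4km_0/\epsilon$. Call a cluster *big* if its mass is at least $\epsilon/(2k)$. With probability $1-\delta/3$, every big cluster has $m_i:=|S_i|\ge n\mu(C_i)/2\ge m_0$.

Condition on the cluster labels of the draws, and number the clusters so that $m_1\ge m_2\ge\cdots$. Call $S_i$ *heavy* if $m_i\ge m_0$. For each heavy $S_i$, apply Theorem 4.2 below to the functions
$$\mathcal K(\cdot,S_j)\quad(j<i),\qquad\mathcal K(\cdot,z)\quad(z\in S_j,\ j>i).$$
There are at most $km_i$ of them. Each is independent of $S_i$ and satisfies the hypothesis of that theorem. The total failure probability is at most $\sum_{i\text{ heavy}}km_ie^{-\gamma^2m_i/c}\le\delta/3$.

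We claim that every heavy $S_i$ is then a node. Otherwise, take the first merge joining a proper subset $A$ of a heavy $S_i$ to a set $A'$ not inside $S_i$. If $A'$ is also a proper subset of a heavy sample, name the two sets so that $A$ has the smaller index. Then $A'$ consists of complete samples $S_j$ with $j<i$, and points of later clusters. Averaging gives $\mathcal K(A,A')\le\operatorname{cut}(A)-\gamma/2$, contradicting (2).

It remains to place new points. For $x\in C_i$, shrinking a piece supported on $x$ gives $\mathcal K(x,z)\le d(x)-\gamma$ for all $z\notin C_i$. So $q(x)\in S_i$ unless $\mathcal K(x,S_i)\le d(x)-\gamma$, which has probability at most $e^{-\gamma^2m_i/2}$. The expected mass of wrongly sent points of big clusters is therefore at most
$$\sum_{i\text{ big}}\frac{2m_i}ne^{-\gamma^2m_i/2}\le\frac{\epsilon\delta}6.$$
By Markov's inequality this mass is at most $\epsilon/2$ with probability $1-\delta/3$. The other clusters have total mass at most $\epsilon/2$. ■

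**Theorem 4.2** *Let $f:C\to[-1,1]$ satisfy $\operatorname{cut}(\beta)\ge f(\beta)+\gamma$ for all proper pieces of $C$. Draw $m\ge c\gamma^{-2}\ln(1/\gamma)$ points from $\nu$. With probability at least $1-e^{-\gamma^2m/c}$, every nonempty proper subset $A$ of the sample satisfies $\operatorname{cut}(A)\ge f(A)+\gamma/2$.*

*Proof:* Let $\eta=\gamma/100$. Shrinking a piece, or its complement, at a single point shows that
$$\ell_1:=d-f\ge\gamma,\qquad\ell_2:=d-f(\nu)\ge\gamma.$$
Assume that Lemma 4.3 below holds for both $\ell_1$ and $\ell_2$. Assume also that $|\hat d-d|\le\eta$ on the sample and $|f(\hat\nu)-f(\nu)|\le\eta$. By that lemma and Hoeffding's inequality, the failure probability is at most $(2m+4)e^{-m\eta^2/8}\le e^{-\gamma^2m/c}$.

Split the sample into $A$ and $B$ with $\alpha\le1/2$. We must show that $\operatorname{cut}(A)$ exceeds both $f(A)$ and $f(B)$ by $\gamma/2$. If $\alpha\le\gamma/10$, then (1) and $\ell_1,\ell_2\ge\gamma$ show that both differences are at least $\gamma-2\eta-4\alpha>\gamma/2$.

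Suppose $\alpha>\gamma/10$. For $r=1,2$ define
$$\Phi_r(\beta)=\langle\ell_r,\beta\rangle-\mathcal K[\beta,\beta]+|\beta|\langle f,\beta\rangle.$$
For a proper piece of mass $b$, expanding gives
$$\Phi_1(\beta)=b(1-b)\big(\operatorname{cut}(\beta)-f(\beta)\big),\qquad\Phi_2(\beta)=b(1-b)\big(\operatorname{cut}(\beta)-f(\nu-\beta)\big).$$
So $\Phi_r(\beta)\ge\gamma b(1-b)$, and this also holds for $\beta=0,\nu$.

Take the piece that Lemma 4.3 supplies for $A$ and $\ell_r$. Since $b\le1.1\alpha$ and $\gamma\le10\alpha$,
$$\Phi_r(\nu_A)\ge\Phi_r(\beta)-2\eta(\alpha+b)\ge\gamma\alpha(1-\alpha)-15\alpha\eta.$$
The two expansions hold for $A$ and $B$ in the sample, up to an error of $2\alpha\eta$. Dividing by $\alpha(1-\alpha)\ge\alpha/2$, both differences are at least $\gamma-34\eta>\gamma/2$. ■

**Note:** The logarithm cannot be removed. In Case 1 of Theorem 3.2, a low point $j$ drawn once has $\operatorname{cut}(\{j\})\le L<\mathcal K(j,v)$. If $\gamma^{-2}\le m\le\gamma^{-2}\ln(1/\gamma)/c$, such a point exists with probability tending to $1$ as $\gamma\to0$.

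**Lemma 4.3** *Fix $f:C\to[-1,1]$, $\ell:C\to[0,\infty)$ and $0<\eta\le1/2$. Let $m\ge c\eta^{-2}\ln(1/\eta)$. With probability at least $1-e^{-m\eta^2/8}$, for every nonempty subset $A$ of the sample there is a piece $\beta$ with $\langle\ell,\beta\rangle\le\langle\ell,\nu_A\rangle$ and*
$$\big||\beta|-\alpha\big|\le\eta,\qquad|\langle f,\beta-\nu_A\rangle|\le\eta,\qquad\big|\mathcal K[\beta,\beta]-\mathcal K[\nu_A,\nu_A]\big|\le\eta(\alpha+|\beta|).$$

*Proof:* For a measure $\Omega$, let $\mathcal H(\Omega)$ be the convex hull of $\pm1$, $\pm f$, and the functions $\pm\mathcal K(\cdot,\rho)$ for probability measures $\rho\le m\Omega$. Put $\mathcal H=\mathcal H(\nu+\hat\nu)$ and
$$\Delta=\sup_{h\in\mathcal H,\ t\ge0}\langle(h-t\ell)_+,\hat\nu-\nu\rangle.$$

Let $\mathcal B$ be the set of pieces with $\langle\ell,\beta\rangle\le\langle\ell,\nu_A\rangle$. By linear programming duality, for each $h\in\mathcal H$ there is $t\ge0$ such that
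$$\min_{\beta\in\mathcal B}\langle h,\nu_A-\beta\rangle=\langle h-t\ell,\nu_A\rangle-\langle(h-t\ell)_+,\nu\rangle\le\Delta.$$
By the minimax theorem, a single $\beta\in\mathcal B$ works for all $h$. Use $h=\pm1$, $h=\pm f$, and $h=\pm\mathcal K(\cdot,\rho)$ with $\rho=(\nu_A+\beta)/(\alpha+|\beta|)$. Since $\mathcal K$ is symmetric, this gives the three bounds with $\Delta$ in place of $\eta$.

To bound $\Delta$, draw an independent sample $x'_1,\dots,x'_m$ with empirical distribution $\hat\nu'$. Define $\Delta'$ like $\Delta$, using $\hat\nu-\hat\nu'$ and the larger class $\mathcal H(\Omega)$, where $\Omega=\nu+\hat\nu+\hat\nu'$. Then $\Delta$ is at most the expectation of $\Delta'$ over the second sample.

Swapping $x_i$ with $x'_i$ leaves $\Omega$ unchanged. So we may fix all $2m$ points and swap each pair according to a random sign $\sigma_i$. Since $h\le1$, we may also replace $t\ell$ by $\min\{t\ell,1\}$. By contraction, $\mathbf E_\sigma\Delta'$ is at most
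$$\mathbf E\sup_h\frac1m\sum_i\sigma_ih(x_i)+\mathbf E\sup_t\frac1m\sum_i\sigma_i\min\{t\ell(x_i),1\},$$
plus the same expression for the $x'_i$.

The function $\min\{t\ell,1\}$ is an average of indicators of superlevel sets of $\ell$. Sorting the points by $\ell$ and applying Doob's maximal inequality bounds the second term by $2/\sqrt m$.

For the first term, let $Y(y)=\frac1m\sum_i\sigma_i\mathcal K(x_i,y)$ and $s=2\sqrt{\ln m/m}$. Every allowed $\rho$ satisfies
$$|\langle Y,\rho\rangle|\le s+m\,\Omega\{|Y|>s\}.$$
By Hoeffding's inequality the right side has expectation at most $s+6/m$. The functions $\pm1,\pm f$ add at most $2/\sqrt m$.

Thus $\mathbf E_\sigma\Delta'\le\eta/2$. One sign changes $\Delta'$ by at most $2/m$. The bounded differences inequality and Jensen's inequality now give $\mathbf Ee^{\lambda\Delta}\le\exp(\lambda\eta/2+\lambda^2/(2m))$ for $\lambda>0$. Markov's inequality with $\lambda=m\eta/2$ completes the proof. ■

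## 5 Weak Stability

A violation of weak stability involves two sets, and both must be replaced by pieces. If the first replacement is tailored to the second set, it is no longer independent of the second sample. We therefore construct replacements that work for almost every test function at once.

Weak stability does not control a point's nearest neighbor, so we also change how new points are placed.

**Algorithm 2** Average Linkage with Insertion

- Build the tree on the sample as in Algorithm 1.
- To place $x$, run average linkage on the sample together with $x$. Let $q(x)$ be any sample point in the first set that $x$ merges with, and attach $x$ to that leaf of the original tree.

**Theorem 5.1** *Consider a $\gamma$-weakly stable instance in which every cluster has mass at least $p$. Algorithm 2 with $n\ge\frac c{p\gamma^2}\ln^5\frac1{p\gamma\epsilon\delta}$ has error at most $\epsilon$ with probability at least $1-\delta$.*

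With $\epsilon=1/100$, the instances of Theorem 3.1 have smallest cluster mass $1/(8r)$. So for $p\le1/8$ and $\epsilon,\gamma,\delta\le1/100$, every algorithm needs $\Omega(1/(p\gamma^2))$ samples.

The proof rests on the following lemma, proved in Section 5.1.

**Lemma 5.2** *Let $\pi$ be a finitely supported distribution on functions $\phi:C\to[0,1]$. Let $0<\eta\le1/10$, $N\ge\max\{m,c\}$ and $m\ge c\eta^{-2}\ln^5N$. With probability at least $1-1/N$, we have $|\hat d-d|\le\eta$ on the sample, and for every nonempty proper subset $A$ of the sample there is a proper piece $\beta$ such that:*

*(a) $|\operatorname{cut}(\beta)-\operatorname{cut}(A)|=O(\eta)$ and $|d(\beta)-d(A)|=O(\eta)$;*

*(b) for all $\phi$ outside an exceptional set of $\pi$-measure at most $1/N$, which may depend on $A$,*
$$\phi(\beta)\le\phi(A)+O(\eta)\Big(1+\frac{\phi(A)}{\alpha+\eta}\Big).$$

*Proof of Theorem 5.1:* Let $N=cn^2/(\epsilon\delta)$ and $\eta=\gamma/c$. Except with probability $1/N$, every $|S_i|$ is at least $np/2$, which is large enough for Lemma 5.2. Condition on the cluster labels of the draws.

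Let $T_i$ be the average linkage tree of $S_i$ alone. These trees are independent. Call a merge *wrong* if it joins a proper subset $A$ of some $S_i$ to a set $A'$ not inside $S_i$. Until the first wrong merge, the run inside each $S_i$ follows $T_i$. So at that merge $A$ is a non-root node of $T_i$, and $A'$ is either a union of complete samples or a non-root node of another tree.

To exclude complete samples, apply Theorem 4.2 with $f=\mathcal K(\cdot,C_j)$ for all $i\ne j$. By Hoeffding's inequality we also have $|\mathcal K(x,S_j)-\mathcal K(x,C_j)|\le\gamma/4$ for all sampled $x\notin C_j$. Except with probability $1/N$, these give $\operatorname{cut}(A)>\mathcal K(A,S_j)$ for all $j\ne i$, contradicting (2).

For pairs of nodes we prepare two rounds of replacements. In what follows, $d$ always refers to the cluster containing its argument.

*First round.* Fix a non-root node $A$ of $T_i$ and $j\ne i$. Shrinking both pieces in Property 2 shows that $\max\{d(A),d(\rho)\}\ge\mathcal K(A,\rho)$ for every distribution $\rho$ on $C_j$. By the minimax theorem there is $\lambda\in[0,1]$ such that
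$$\ell_A(y):=\lambda d(y)+(1-\lambda)d(A)-\mathcal K(A,y)\in[0,2]\quad\text{for all }y\in C_j.$$
Let $\pi$ be the law of $\ell_A/2$ when the other samples are drawn afresh and $A$ is a uniform non-root node of their trees. Lemma 5.2 assigns a piece $\beta'$ to each non-root node $A'$ of $T_j$. (If the lemma fails, assign arbitrary proper pieces.) This piece depends on $S_j$ alone.

*Second round.* For each such $\beta'$ and each $i\ne j$, shrinking only the piece of $C_i$ gives $\lambda'\in[0,1]$ such that
$$\ell'_{A'}(x):=\lambda'd(x)+(1-\lambda')\operatorname{cut}(\beta')-\mathcal K(x,\beta')\in[0,2]\quad\text{for all }x\in C_i.$$
Apply Lemma 5.2 to $S_i$ with the corresponding law of $\ell'_{A'}/2$. It assigns a piece $\beta$ to each non-root node $A$ of $T_i$.

In both rounds the actual test functions are independent of the sample being replaced. There are at most $2n$ nodes. So, except with probability $O(n^2/N)$, all applications of the lemma succeed and no actual test is exceptional for any node.

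Now suppose the first wrong merge joins nodes $A,A'$, with relative sizes $\alpha\le\alpha'$. Put $s=\mathcal K(A,A')$. By (2), both cuts are at most $s$. By (1),
$$d(A)\le s+2\alpha+\eta,\qquad d(A')\le s+2\alpha'+\eta.$$
Hence $\ell_A(A')\le2\alpha'+\eta$. Part (b) gives $\ell_A(\beta')\le\ell_A(A')+O(\eta)$, and with part (a),
$$\mathcal K(A,\beta')\ge s-O(\eta),\qquad\operatorname{cut}(\beta')\le s+O(\eta).$$
These imply $\ell'_{A'}(A)\le2\alpha+O(\eta)$. The same step in the second round gives
$$\mathcal K(\beta,\beta')\ge s-O(\eta),\qquad\operatorname{cut}(\beta)\le s+O(\eta).$$
This contradicts Property 2.

So with probability at least $1-\epsilon\delta/2$, every $S_i$ is a node with at least two points. The same holds for $n+1$ draws. Therefore a fresh $x$ has $q(x)$ in the wrong cluster with probability at most $\epsilon\delta/2$. Markov's inequality completes the proof. ■

### 5.1 Replacing a subset by a piece

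We first bound a signed sum using only the points where a function is positive. Fix $x_1,x'_1,\dots,x_m,x'_m\in C$. Let $\|\cdot\|$ be the Euclidean norm over these $2m$ points, and put
$$Z(\psi)=\sum_i\sigma_i\big(\psi(x_i)-\psi(x'_i)\big),\qquad\Lambda=\ln N.$$

**Lemma 5.3** *Let $N\ge\max\{m,c\}$. Fix $g:C\to[-2,2]$, $t\in[0,1]$, and a finitely supported distribution $\Pi$ on functions $\phi:C\to[-1,1]$. For a distribution $w\le N^2\Pi$, put*
$$F=g+\mathbf E_w\phi,\qquad V=\mathbf E_w\phi^2,\qquad\psi_t=\big((1-t)F-tV\big)_+.$$
*Let $M_t$ be the sum of $F+V$ over those of the $2m$ points where $\psi_t>0$. With probability at least $1-N^{-10}$ over the signs, $|Z(\psi_t)|\le c\Lambda^2\sqrt{M_t}$ for all such $w$.*

*Proof:* Write $U=(1-t)F-tV$. Let $J=\lceil\log_2m\rceil$, and draw $\phi_1,\dots,\phi_{2^J}$ independently from $w$. Let $U_j,V_j$ be the estimates of $U,V$ obtained by replacing $w$ with the empirical law of the first $2^j$ draws.

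We have $|(1-t)\phi-t\phi^2|\le|\phi|$. By Bernstein's inequality, with probability at least $3/4$, at all $2m$ points and all levels $0\le j\le J$,
$$|U_j-U|=O\big(\sqrt{V\Lambda2^{-j}}+\Lambda2^{-j}\big),\qquad|V_j-V|\le V/2+O(\Lambda2^{-j}).$$
Call such a sequence *accurate*. Define
$$e_j=c\big(\sqrt{V_j\Lambda2^{-j}}+\Lambda2^{-j}\big),\qquad p_j=(U_j-e_j)_+.$$
Then $p_0=0$, and $p_j$ depends on $w$ only through the first $2^j$ draws.

For an accurate sequence, $0\le\psi_t-p_j\le\min\{\psi_t,2e_j\}$. Where $\psi_t>0$ we have $\psi_t\le F$, so the square of this minimum is $O(\Lambda2^{-j}(F+V))$. Hence
$$\|\psi_t-p_j\|^2=O(\Lambda2^{-j}M_t).\tag{4}$$

For $j\ge1$, call a tuple of $2^j$ functions *bad* if
$$|Z(p_j-p_{j-1})|>c\sqrt{2^j\Lambda}\,\|p_j-p_{j-1}\|.$$
By Hoeffding's inequality, a fixed tuple is bad with probability at most $N^{-2\cdot2^j-12}$. By Markov's inequality, with probability $1-N^{-10}$ the bad tuples at every level $j$ have product measure at most $N^{-2\cdot2^j-1}$ under $\Pi$. They then have product measure at most $1/N$ under every allowed $w$.

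So each $w$ has an accurate sequence with no bad prefix. By (4), each of its $J$ increments contributes $O(\Lambda\sqrt{M_t})$ to $|Z(\psi_t)|$. The remainder contributes at most $\sqrt{2m}\,\|\psi_t-p_J\|=O(\sqrt{\Lambda M_t})$. ■

*Proof of Lemma 5.2:* By the inequalities of Hoeffding and Markov, the following hold except with probability $O(N^{-2})$:

- $|\hat d-d|\le\eta$ on the sample, and $|\langle d,\hat\nu-\nu\rangle|\le\eta$;
- $|\langle\phi,\hat\nu-\nu\rangle|\le\eta$ outside a set of $\pi$-measure $N^{-2}$.

*Step 1: a uniform inequality.* Fix a multiple $\alpha$ of $1/m$ in $(4\eta,1/2]$, and put $\tau=\eta/\alpha$. For a distribution $\omega$ on $C$, let $\Pi(\omega)$ choose uniformly among the five forms
$$0,\qquad\pm\phi\ \ (\phi\sim\pi),\qquad\pm\alpha\mathcal K(\cdot,y)\ \ (y\sim\omega).$$
Call $(g,w)$ *admissible* if $g=a+bd$ with $|a|,|b|\le1$, and $w$ is a distribution with $w\le\frac12N^2\,\Pi\big(\frac{\nu+\hat\nu}2\big)$. We claim that with probability $1-3N^{-4}$, for all such $\alpha$ and all admissible pairs,
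$$\langle\psi_\tau,\hat\nu\rangle\le\langle F_+,\nu\rangle+\alpha\eta.\tag{5}$$

As in Lemma 4.3, add a second sample and swap pairs at random. Admissible distributions satisfy $w\le N^2\Pi\big(\frac{\nu+\hat\nu+\hat\nu'}3\big)$, and swaps do not change this bound.

Round $a,b$ to multiples of $1/m$, which changes $F$ by at most $2/m$. Let $R=\lceil\log_2(8m)\rceil+1$. Apply Lemma 5.3 for every $\alpha$, every rounded $g$, and every $t\in\{0,\tau/R,\dots,\tau\}$. The total failure probability is at most $N^{-5}$.

Both $\psi_t$ and $M_t$ are nonincreasing in $t$, and $M_0\le8m$. So some consecutive grid values $t<t'$ have $M_t\le2M_{t'}+1$. The sum of $\psi_t-\psi_{t'}$ over all $2m$ points is at least $\tau M_{t'}/R$. Since $\psi_0=F_+$,
$$\begin{aligned}m\big(\langle\psi_\tau,\hat\nu\rangle-\langle F_+,\hat\nu'\rangle\big)&\le m\big(\langle\psi_{t'},\hat\nu\rangle-\langle\psi_t,\hat\nu'\rangle\big)\\&\le-\frac{\tau M_{t'}}{2R}+\frac{Z(\psi_t)+Z(\psi_{t'})}2\\&\le-\frac{\tau M_{t'}}{2R}+c\Lambda^2\sqrt{2M_{t'}+1}\ \le\ O(\Lambda^5/\tau).\end{aligned}$$
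After dividing by $m$ and undoing the rounding, the bound is at most $\alpha\eta/2$.

Thus the supremum of $\langle\psi_\tau,\hat\nu\rangle-\langle F_+,\hat\nu'\rangle-\alpha\eta/2$ is positive with probability at most $N^{-5}$, and it never exceeds $3$. Average over the second sample and apply Markov's inequality at level $1/m\le\alpha\eta/2$. This proves (5).

*Step 2: sets with $4\eta<\alpha\le1/2$.* The expression
$$\langle(1-\tau)F-\tau V,\nu_A\rangle-\langle F,\beta\rangle$$
is affine in $\beta$ and in $(g,w)$. By (5), its minimum over pieces is at most $\alpha\eta$. Put $\xi=(1-\tau)\nu_A$, which has mass $\alpha-\eta$. The minimax theorem gives one piece $\beta$ such that, for all admissible pairs,
$$\langle F,\xi-\beta\rangle\le\tau\langle V,\nu_A\rangle+\alpha\eta.\tag{6}$$

First concentrate $w$ on the zero function and take $g=\pm1,\pm d$. This gives $\alpha-2\eta\le|\beta|\le\alpha$, so $\beta$ is proper. It also gives $|d(\beta)-d(A)|\le4\eta$.

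Next take $g=0$, and let $w$ be the law of $\alpha\mathcal K(\cdot,y)$, or of its negative, with $y$ drawn in proportion to $\xi+\beta$. This law has density at most $10m$ relative to $\Pi\big(\frac{\nu+\hat\nu}2\big)$, so it is admissible. Since $V\le\alpha^2$, we get $|\mathcal K[\xi,\xi]-\mathcal K[\beta,\beta]|\le4\alpha\eta$. Hence $|\mathcal K[\nu_A,\nu_A]-\mathcal K[\beta,\beta]|\le6\alpha\eta$. Substituting in (1) proves (a).

Finally, outside a set of $\pi$-measure $20/N^2$,
$$|\langle\phi,\xi-\beta\rangle|\le\tau\langle\phi^2,\nu_A\rangle+\alpha\eta.\tag{7}$$
Otherwise, conditioning on the violations of one sign would give an admissible $w$ contradicting (6). Since $\phi^2\le\phi$, inequality (7) gives $\langle\phi,\beta\rangle\le\langle\phi,\nu_A\rangle+\alpha\eta$. Dividing by $|\beta|\ge\alpha-2\eta$ proves (b).

*Step 3: the remaining sizes.* If $\alpha\le4\eta$, take $\beta$ to be a sufficiently small multiple of $\nu_A$. All averages of functions are preserved exactly, and (1) gives the bound on cuts.

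If $\alpha>1/2$, let $B$ be the complement of $A$. Construct $\beta_B$ as above and take $\beta=\nu-\beta_B$. Complementing does not change cuts. For $h=1$, $h=d$ and every non-exceptional $h=\phi$, we have $\langle h,\beta_B-\nu_B\rangle=O(\eta)$. This follows from (6) and (7), or trivially if $|B|\le4\eta m$. We also have $\langle h,\hat\nu-\nu\rangle=O(\eta)$. Both $\beta$ and $\nu_A$ have mass at least $1/2$, so $|h(\beta)-h(A)|=O(\eta)$. ■

## 6 Conclusions and Discussion

The exponent $12$ in the inductive analysis of strong stability can be lowered to $2$, and no algorithm can do better. Average linkage needs a further factor of order $\log(k/\gamma)$ beyond our general lower bound. When no cluster is too small, weak stability of fractional subsets has the same exponent.

### 6.1 Open questions

We do not know whether another algorithm attains $O(k/(\epsilon\gamma^2))$ under strong stability. For weak stability, we control only the sets that average linkage builds. Is a sample of $\tilde O(\gamma^{-2})$ points per cluster weakly stable for *all* pairs of subsets?
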